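# On the values of randomized stopping with bounded intensity

Claude

*Autonomous unpublished manuscript*

The values that a randomized stopping problem can take, as the bound on the stopping intensity varies, are characterized for rewards dominated by an integrable random variable. On a finite horizon, every such reward is shown to have the same values, for all bounds at once, as exactly one deterministic reward which increases up to the horizon and then drops to its minimum. On an infinite horizon, all sequences of values are described, and the possible rates of convergence are determined up to a factor 2, which is sharp. The method is applied to controlled diffusion processes whose expected pay-offs are bounded.

## 1. Introduction

The method of randomized stopping replaces a stopping time by an intensity of stopping (see [10]). Gyöngy and Šiška [6] proved that, for every adapted cadlag reward $h$ with integrable supremum, the best expected reward $v_n$ obtainable with intensities bounded by $n$ increases to $\sup_\tau \mathbb E h_\tau$. The numbers $v_n$ are also the penalty approximations of the stopping problem, and its values when stopping is restricted to the arrival times of a Poisson process of rate $n$ (see [11]). We ask which sequences $(v_n)$ can occur.

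Earlier work derives properties of $v_n$ from assumptions on the reward. Rates of convergence for diffusions can be found in [1, 3, 9], and for reflected backward equations in [5]. The dependence of $v_n$ on the initial state is studied in [7], and the reduction to Markovian intensities in [13]. The inverse problems closest to ours are those of [4, 8], where the values are prescribed as a function of a parameter in the pay-off. In approximation theory, Bernstein's lethargy theorem [2] says that every sequence decreasing to zero is a sequence of errors of best polynomial approximation. We know of no corresponding result for randomized stopping, and the answer turns out to be different.

Our main result, Theorem 2.1, gives a normal form. On a finite horizon, whatever the filtration and the reward, one deterministic monotone reward reproduces the values for all intensity bounds, and it is unique. Theorem 2.2 answers the question above by a necessary and sufficient condition, which for finitely many values is an explicit recursive test. In Section 3 we determine the possible rates of convergence, and Section 4 treats controlled diffusions. The proofs combine the time change used in [6] with a minimum principle for exponential averages, Lemma 2.6. The idea of looking for a monotone normal form was suggested by Root's barrier solution of the Skorokhod embedding problem [12], although no result on embeddings is used.

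## 2. Main result

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfy the usual conditions, and let $\mathfrak T$ be the set of finite stopping times. A *reward* is a progressively measurable process $h$ such that $|h_t|\le\zeta$ for all $t$, where $\mathbb E\zeta<\infty$. It has *horizon* $T\in(0,\infty)$ if $h_t=h_T$ for $t\ge T$. For real $\lambda>0$, let $\mathfrak R_\lambda$ be the set of progressively measurable processes $r$ with values in $[0,\lambda]$ and $\int_0^\infty r_t\,dt=\infty$. Put

$$J_h(r)=\mathbb E\int_0^\infty h_tr_te^{-\int_0^tr_u\,du}\,dt,\qquad v_h(\lambda)=\sup_{r\in\mathfrak R_\lambda}J_h(r).$$

The function $v_h$ is bounded and nondecreasing, with limits $v_h(0+)$ and $v_h(\infty)$. If $h$ is cadlag, then $v_h(\infty)=\sup_{\tau\in\mathfrak T}\mathbb Eh_\tau$ by Theorem 2.2 of [6].

A *ramp* with horizon $T$ is a bounded, right-continuous, deterministic function $h^*$ on $[0,\infty)$ which is nondecreasing on $[0,T)$ and equal on $[T,\infty)$ to a constant not exceeding $h^*_0$.

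**Theorem 2.1.** *For every reward $h$ with horizon $T$, there is exactly one ramp $h^*$ with horizon $T$ such that*

$$v_h(\lambda)=v_{h^*}(\lambda)\qquad\text{for all }\lambda>0.$$

*It satisfies $h^*_T=\mathbb Eh_T$ and $h^*_{T-}=v_h(\infty)$.*

In the next theorem, the filtered probability space may be chosen freely.

**Theorem 2.2.** (i) *Let $0<\lambda_1<\dots<\lambda_N$ and $a<b$. Let $v_1,\dots,v_N$ be real numbers, and put $v_{N+1}=b$. There is a reward $h$ with horizon $T$ such that*

$$\mathbb Eh_T=a,\qquad v_h(\lambda_i)=v_i\quad(1\le i\le N),\qquad v_h(\infty)=b$$

*if and only if $a<v_1<\dots<v_N<b$ and the triangular system*

$$\sum_{j=i}^N(v_{j+1}-v_j)e^{\lambda_it_j}=b-a,\qquad 1\le i\le N,\tag{2.1}$$

*has a solution with $T\ge t_1\ge\dots\ge t_N>0$.*

(ii) *A nonconstant sequence $(v_n)_{n\ge1}$ equals $(v_h(n))_{n\ge1}$ for some reward $h$, with or without a horizon, if and only if it is bounded and strictly increasing, and there are numbers $t_1\ge t_2\ge\dots>0$ such that*

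$$\sum_{j=n}^\infty(v_{j+1}-v_j)e^{nt_j}\quad\text{does not depend on }n.\tag{2.2}$$

*In both cases $h$ can be taken to be a ramp.*

We prove both theorems at the end of the section. For a bounded Borel function $k$, write

$$R_\lambda k(t)=\int_0^\infty k(t+s)\lambda e^{-\lambda s}\,ds.$$

Call a function $V$ on $(0,\infty)$ *admissible* if

$$V(\lambda)=\sup_{k\in\mathfrak K}\ \sup_{t\ge0}R_\lambda k(t)$$

for some nonempty set $\mathfrak K$ of Borel functions $k:[0,\infty)\to[0,1]$. Call it *$T$-admissible* if, moreover, all $k\in\mathfrak K$ vanish on $[T,\infty)$. In that case $V(\lambda)\le1-e^{-\lambda T}$, so $V(0+)=0$.

**Lemma 2.3.** (i) *Let $v=\sup_hv_h$, where $h$ runs over a nonempty family of rewards. Suppose that $b:=v(\infty)<\infty$, that $a<b$, and that $a\le\mathbb Eh_\tau$ for all $h$ in the family and all $\tau\in\mathfrak T$. Then $(v-a)/(b-a)$ is admissible.*

(ii) *Let $h$ be a reward with horizon $T$, and put $a=\mathbb Eh_T$, $b=v_h(\infty)$. Then $v_h(0+)=a$. If $b>a$, then $(v_h-a)/(b-a)$ is $T$-admissible.*

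**Proof.** For $\gamma\in\mathfrak R_1$, set

$$\Gamma_t=\int_0^t\gamma_u\,du,\qquad\tau(s)=\inf\{t:\Gamma_t\ge s\},\qquad k_\gamma(s)=\mathbb Eh_{\tau(s)}.$$

Then $\tau(s)\in\mathfrak T$, $\tau(s)\ge s$ and $\Gamma_{\tau(s)}=s$. For $u\ge0$, the process $r=\lambda\gamma\mathbf 1_{\{\Gamma\ge u\}}$ belongs to $\mathfrak R_\lambda$, and the substitution $s=\Gamma_t$ gives $J_h(r)=R_\lambda k_\gamma(u)$. Every element of $\mathfrak R_\lambda$ has this form with $u=0$. Hence

$$v_h(\lambda)=\sup_{\gamma\in\mathfrak R_1}\ \sup_{u\ge0}R_\lambda k_\gamma(u).\tag{2.3}$$

This argument uses only progressive measurability and $\sup_\tau\mathbb E|h_\tau|<\infty$.

In case (i), we have $k_\gamma\ge a$. Also $k_\gamma\le b$ almost everywhere, since $R_\lambda k_\gamma\to k_\gamma$ at Lebesgue points as $\lambda\to\infty$. This proves (i).

In case (ii), let $M$ be a cadlag version of $\mathbb E(h_T|\mathcal F_t)$, and let $\bar h=h-M$. Then $\bar h=0$ on $[T,\infty)$, and $v_h=a+v_{\bar h}$ by (2.3) and optional sampling. If $r\in\mathfrak R_\lambda$, then $r'=r\mathbf 1_{\{\bar h\ge0\}}\in\mathfrak R_\lambda$ and

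$$\bar h_tr'_te^{-\int_0^tr'_u\,du}\ge\bar h_t^+r_te^{-\int_0^tr_u\,du}.$$

Thus $v_{\bar h}=v_{\bar h^+}$. The functions $k_\gamma$ formed from $\bar h^+$ vanish on $[T,\infty)$ and lie in $[0,b-a]$ almost everywhere. Now apply (2.3). $\square$

**Lemma 2.4.** *Let $V$ be admissible.*

(i) *For every $\mu>0$, there is a Borel function $k:[0,\infty)\to[0,1]$ with*

$$R_\mu k(0)=V(\mu),\qquad R_yk(t)\le V(y)\quad\text{for all }y>0,\ t\ge0.$$

*If $V$ is $T$-admissible, then $k$ can be taken to vanish on $[T,\infty)$.*

(ii) *The function $V$ is nondecreasing and continuous, and $V(\lambda)/\lambda$ is nonincreasing. If $V(\lambda)>V(0+)$, then $V(\lambda)<V(\mu)$ for all $\mu>\lambda$.*

**Proof.** For (i), take a weak* limit point in $L^\infty$ of a maximizing sequence of shifts of functions from $\mathfrak K$.

For (ii), we use the resolvent identity

$$R_\lambda=\frac\lambda\mu R_\mu+\Big(1-\frac\lambda\mu\Big)R_\lambda R_\mu,\qquad\lambda<\mu.\tag{2.4}$$

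It shows that $V$ is nondecreasing. Since the functions in $\mathfrak K$ are nonnegative, $V(\lambda)/\lambda$ is nonincreasing. These two properties give continuity.

Suppose that $V(\lambda)=V(\mu)=c$ with $\lambda<\mu$, and take $k$ from (i) for the parameter $\lambda$. The function $R_\mu k$ is continuous and at most $c$, so (2.4) forces $R_\mu k\equiv c$. By (2.4) again, $R_yk\equiv c$ for all $y<\mu$. Hence $V(0+)=c$. $\square$

Next we compute the values of ramps. For a random variable $\xi$ with values in $[0,\infty]$, put

$$G_\xi(t)=\mathbb P(\xi\ge-t)\mathbf 1_{\{t<0\}},\qquad V_\xi(\lambda)=\sup_{t\ge0}R_\lambda G_\xi(-t).$$

By Fubini's theorem, for $t\ge0$,

$$R_\lambda G_\xi(-t)=e^{-\lambda t}\big(\mathbb Ee^{\lambda(\xi\wedge t)}-1\big)=1-e^{-\lambda t}-\mathbb E\big(1-e^{\lambda(\xi-t)}\big)^+.\tag{2.5}$$

The function $V_\xi$ is admissible, and $\mathbb P(\xi=\infty)\le V_\xi\le V_\xi(\infty)=\mathbb P(\xi>0)$. The nonconstant ramps with horizon $T$ are precisely the functions

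$$h^*_t=a+(b-a)G_\xi(t-T),\qquad a<b,\quad0<\xi\le T.\tag{2.6}$$

**Lemma 2.5.** (i) *The ramp (2.6) satisfies $v_{h^*}=a+(b-a)V_\xi$.*

(ii) *Let $0\le t<\infty$, and let $B$ be an event such that $\{\xi<t\}\subset B\subset\{\xi\le t\}$ and $\mathbb E(e^{\lambda\xi};B)=1$. Then*

$$V_\xi(\lambda)=R_\lambda G_\xi(-t)=1-\mathbb P(B).$$

**Proof.** (i) We may take $a=0$ and $b=1$. Fix a path of $r\in\mathfrak R_\lambda$, put $Q_s=e^{-\int_0^sr_u\,du}$, and define $t\in[0,T]$ by $Q_T=e^{-\lambda t}$. The reward collected along this path is

$$\int(Q_{T-u}-Q_T)\,\mathbb P(\xi\in du).$$

Since $r\le\lambda$, we have $Q_{T-u}\le e^{-\lambda(t-u)^+}$, with equality for $r=\lambda\mathbf 1_{[T-t,\infty)}$. Thus $v_{h^*}(\lambda)$ is the maximum of (2.5) over $t\le T$. For $t\ge T$, the expression (2.5) decreases.

(ii) For every $s\ge0$,

$$e^{-\lambda s}+\mathbb E\big(1-e^{\lambda(\xi-s)}\big)^+\ge e^{-\lambda s}+\mathbb E\big(1-e^{\lambda(\xi-s)};B\big)=\mathbb P(B),$$

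and equality holds at $s=t$. $\square$

The following minimum principle is the main step. It will be applied to the difference between a ramp and a function from Lemma 2.4(i).

**Lemma 2.6.** *Let $\mu\ge0$ and $L>0$, and let $z$ be a bounded Borel function on $[0,\infty)$. Assume that at every $t\in[0,L)$ at least one of the following holds:*

(A) *$R_yz(t)\ge0$ for some $y>\mu$, which may depend on $t$;*

(B) *$z\ge0$ on $[t,L)$.*

*Then the following statements are true.*

(i) *If $z=0$ on $[L,\infty)$, then $\int_0^\infty z(s)e^{-\mu s}\,ds\ge0$.*

(ii) *If $z\le0$ on $[L,\infty)$, $0<\lambda<\mu$ and $R_\mu z(0)\le0$, then $R_\lambda z(0)\le0$.*

**Proof.** In both cases, $H(t)=\int_t^\infty z(s)e^{-\mu s}\,ds$ is bounded and continuous. For $\kappa=y-\mu>0$, integration by parts gives

$$\int_t^\infty z(s)e^{-ys}\,ds=e^{-\kappa t}\big(H(t)-R_\kappa H(t)\big).$$

Suppose that $t_0\in(0,L]$ satisfies

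$$H(t_0)\ge0,\qquad R_\kappa H(t_0)\ge0\quad\text{for all }\kappa>0.\tag{2.7}$$

At a point $t<t_0$, condition (A) then implies

$$H(t)\ge R_\kappa H(t)\ge\int_t^{t_0}H(s)\kappa e^{-\kappa(s-t)}\,ds,$$

where the weight is positive and has total mass less than 1. Condition (B) implies that $H$ is nonincreasing on $[t,t_0]$. Neither is possible at a point where $H$ attains a negative minimum over $[0,t_0]$. Therefore $H\ge0$ on $[0,t_0]$. Using the two alternatives at $t=0$, we see further that

$$H(0)>0\quad\text{unless }H\equiv0\text{ on }[0,t_0].\tag{2.8}$$

In case (i), condition (2.7) holds with $t_0=L$, and so $H(0)\ge0$.

In case (ii), put $\eta=\mu-\lambda$ and $\Phi(t)=\int_t^\infty H(s)e^{\eta s}\,ds$. The integral converges because $H(s)=O(e^{-\mu s})$. Integration by parts gives

$$\lambda^{-1}R_\lambda z(0)=H(0)+\eta\Phi(0).$$

Suppose that this is positive. Since $H(0)\le0$ by assumption, we have $\Phi(0)>0$. On $[L,\infty)$, both $H$ and $\Phi$ are nonpositive. Hence $t_0=\sup\{t:\Phi(t)>0\}$ belongs to $(0,L]$, with $\Phi(t_0)=0$ and $\Phi\le0$ on $[t_0,\infty)$. Consequently $\Phi'(t_0)\le0$, that is, $H(t_0)\ge0$. Moreover, for every $\kappa>0$,

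$$\int_{t_0}^\infty H(s)e^{-\kappa s}\,ds=-(\kappa+\eta)\int_{t_0}^\infty\Phi(s)e^{-(\kappa+\eta)s}\,ds\ge0.$$

Thus (2.7) holds. As $\Phi(0)>\Phi(t_0)$, the function $H$ does not vanish identically on $[0,t_0]$. Now (2.8) gives $H(0)>0$, a contradiction. $\square$

**Lemma 2.7.** *Let $V$ be admissible, let $0<\lambda_1<\dots<\lambda_N$, and assume that $V(\lambda_1)>V(0+)$. Put $V_i=V(\lambda_i)$, $V_{N+1}=1$ and $p_i=V_{i+1}-V_i$. Then all $p_i$ are positive, and there are numbers $t_1\ge\dots\ge t_N>0$ such that*

$$\sum_{j=i}^Np_je^{\lambda_it_j}=1,\qquad1\le i\le N.\tag{2.9}$$

*If $V$ is $T$-admissible, then $t_1\le T$.*

**Proof.** Positivity follows from Lemma 2.4(ii). Since $0<p_N<1$, the last equation determines $t_N>0$. Put $p_0=V_1$, and let $\iota$ be a random index with $\mathbb P(\iota=j)=p_j$ for $0\le j\le N$.

Suppose that $t_m\ge\dots\ge t_N$ solve the equations with $i\ge m$. Let $\xi=t_{\iota\vee m}$ and $\mu=\lambda_m$. Lemma 2.5(ii), with $B=\{\iota\ge i\}$, gives

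$$R_\mu G_\xi(-t_m)=V_m,\qquad R_{\lambda_i}G_\xi(-t)=V_i\quad\text{for }i>m,\ t\in[t_i,t_{i-1}].\tag{2.10}$$

Take $k$ from Lemma 2.4(i) for this $\mu$. For $0<L\le t_m$, set

$$z_L(t)=G_\xi(t-L)-k(t).$$

This function satisfies the assumption of Lemma 2.6. Indeed, if $0<L-t\le t_N$, then (B) holds because $G_\xi=1$ on $[-t_N,0)$. Otherwise $L-t\in[t_i,t_{i-1}]$ for some $i>m$, and (A) holds with $y=\lambda_i$ by (2.10). Also $z_L=-k\le0$ on $[L,\infty)$.

If $m>1$, take $L=t_m$ and $\lambda=\lambda_{m-1}$. By (2.10), $R_\mu z_L(0)=0$. Hence Lemma 2.6(ii) gives

$$R_\lambda G_\xi(-t_m)\le R_\lambda k(0)\le V_{m-1}.$$

By (2.5), this means

$$p_{m-1}e^{\lambda t_m}+\sum_{j=m}^Np_je^{\lambda t_j}\le1.$$

So the equation with $i=m-1$ has a solution $t_{m-1}\ge t_m$. This completes the induction.

Finally, let $V$ be $T$-admissible and suppose that $t_1>T$. Let $m$ be the largest index with $t_m>T$, and use the construction above with $L=T$ and with $k$ vanishing on $[T,\infty)$. By Lemma 2.6(i), (2.5) and (2.9),

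$$V_m\le R_\mu G_\xi(-T)=V_{m+1}-p_me^{\mu(t_m-T)}<V_m,$$

which is impossible. $\square$

**Lemma 2.8.** *Let $V$ be admissible with $V(\infty)=1$. Then $V=V_\xi$ for a random variable $\xi$ with values in $(0,\infty]$, whose law is unique. If $V$ is $T$-admissible, then $\xi\le T$. Moreover, every Borel function $k:[0,\infty)\to[0,1]$ with $R_yk\le V(y)$ for all $y>0$ satisfies*

$$\int_0^Lk(s)\,ds\le\int_{-L}^0G_\xi(s)\,ds,\qquad L>0.\tag{2.11}$$

**Proof.** *Existence.* If $V\equiv1$, take $\xi=\infty$. Otherwise $\{V>V(0+)\}=(\lambda_*,\infty)$ for some finite $\lambda_*\ge0$. Let $\Lambda_n$ be nonempty finite sets increasing to a dense subset $\Lambda$ of this interval. Apply Lemma 2.7 to $\Lambda_n$ and, in the notation of its proof, let $\xi_n=t_\iota$, where $t_0=\infty$. Then

$$\mathbb P(\xi_n=\infty)=V(\min\Lambda_n)\to V(0+).$$

Passing to a subsequence, we may assume that $\xi_n$ converges in law on $[0,\infty]$ to some $\xi$.

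Fix $\lambda'<\lambda$ in $\Lambda$, and let $n$ be so large that both belong to $\Lambda_n$. By Lemma 2.5(ii), the function $t\mapsto R_\lambda G_{\xi_n}(-t)$ has maximum $V(\lambda)$. It is attained at the number $t_i$ corresponding to $\lambda$, which we denote by $s_n$. Equation (2.9) for $\lambda'$ gives

$$\big(V(\lambda)-V(\lambda')\big)e^{\lambda's_n}\le1,$$

so $(s_n)$ is bounded. The functions $t\mapsto R_\lambda G_{\xi_n}(-t)$ are $\lambda$-Lipschitz, and by (2.5) they converge pointwise, hence locally uniformly, to $R_\lambda G_\xi(-t)$. Thus $V_\xi(\lambda)=V(\lambda)$.

By continuity, $V_\xi=V$ on $(\lambda_*,\infty)$. For $0<\lambda\le\lambda_*$,

$$V(0+)\le\mathbb P(\xi=\infty)\le V_\xi(\lambda)\le V_\xi(\lambda_*)=V(0+),$$

so equality holds everywhere. Also $\mathbb P(\xi>0)=V(\infty)=1$. If $V$ is $T$-admissible, then $\mathbb P(\xi_n>T)\to V(0+)=0$, so $\xi\le T$.

*Proof of (2.11).* Let $\xi>0$ be any random variable with $V_\xi=V$. We may replace $k$ by $k\mathbf 1_{[0,L)}$. If $\mathbb P(\xi\ge L)=0$, then

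$$ye^{-yL}\int_0^Lk(s)\,ds\le V_\xi(y)\le y\int_{-L}^0G_\xi(s)\,ds,$$

and it suffices to divide by $y$ and let $y\to0$.

Suppose that $\mathbb P(\xi\ge L)>0$, and let $t\in(0,L]$. If $\mathbb P(\xi<t)=0$, then $G_\xi=1$ on $[-t,0)$. Otherwise $0<\mathbb P(\xi<t)<1$, and there is $y>0$ with $\mathbb E(e^{y\xi};\xi<t)=1$. For this $y$, Lemma 2.5(ii) gives $R_yG_\xi(-t)=V(y)$. Thus Lemma 2.6(i) applies to $z=G_\xi(\cdot-L)-k$ with $\mu=0$, and gives (2.11).

*Uniqueness.* If $V_\xi=V_{\xi'}=V$, apply (2.11) to $k=G_{\xi'}(\cdot-L)$, and then interchange $\xi$ and $\xi'$. It follows that $G_\xi$ and $G_{\xi'}$ have the same integral over every interval $[-L,0)$. Hence the two laws coincide. $\square$

**Proof of Theorem 2.1.** Let $a=\mathbb Eh_T=v_h(0+)$ and $b=v_h(\infty)$. By Lemmas 2.3(ii) and 2.5(i), any ramp with the same values as $h$ has $h^*_T=a$ and $h^*_{T-}=b$. If $a=b$, the constant ramp is therefore the only solution. If $a<b$, apply Lemma 2.8 to the $T$-admissible function $(v_h-a)/(b-a)$. Existence and uniqueness then follow from (2.6) and Lemma 2.5(i). $\square$

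**Proof of Theorem 2.2.** *Sufficiency.* In case (ii), put $b=\lim v_n$ and $T=t_1$, and choose $a$ so that $b-a$ is the common value in (2.2). In both cases, the numbers $p_j=(v_{j+1}-v_j)/(b-a)$ have sum at most 1. Let $\iota$ equal $j\ge1$ with probability $p_j$, and 0 otherwise. Put $\xi=t_{\iota\vee1}$. Lemma 2.5, with $B=\{\iota\ge i\}$ and $t=t_i$, shows that the ramp (2.6) has the required values.

*Necessity in* (i). The function $V=(v_h-a)/(b-a)$ is $T$-admissible. It is positive everywhere, because $V(\lambda)/\lambda$ is nonincreasing and $V(\infty)=1$. So Lemma 2.7 applies.

*Necessity in* (ii). We first show that $v_h(1)>v_h(0+)$. Choose $\mu$ with $v_h(\mu)>v_h(0+)$, and $\theta\in(0,1)$ with $\theta\mu/(1-\theta)<1$. Given $r\in\mathfrak R_\mu$, $L>0$, $\delta>0$ and $r^0\in\mathfrak R_\delta$, let $r^1$ equal $r$ on $[0,L)$ and $r^0$ on $[L,\infty)$. Put

$$Q_t=\theta e^{-\int_0^tr^1_u\,du}+(1-\theta)e^{-\int_0^tr^0_u\,du},\qquad\tilde r=-Q'/Q.$$

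Then $\tilde r\le\delta+\theta\mu e^{\delta L}/(1-\theta)$ and $Q_t\to0$. Hence $\tilde r\in\mathfrak R_1$ if $\delta$ is small enough for the given $L$. Furthermore,

$$J_h(\tilde r)=\theta J_h(r^1)+(1-\theta)J_h(r^0),\qquad|J_h(r^1)-J_h(r)|\le2\,\mathbb E\big(\zeta e^{-\int_0^Lr_u\,du}\big).$$

Take the supremum over $r^0$, use $v_h(\delta)\ge v_h(0+)$, let $L\to\infty$, and take the supremum over $r$. This gives

$$v_h(1)\ge\theta v_h(\mu)+(1-\theta)v_h(0+)>v_h(0+).$$

Now let $a=-\mathbb E\zeta$, $b=v_h(\infty)$ and $V=(v_h-a)/(b-a)$. This function is admissible by Lemma 2.3(i), and $(v_n)$ is strictly increasing by Lemma 2.4(ii). Apply Lemma 2.7 with $\lambda_i=i$ for $i\le N$. By the first equation in (2.9), the resulting numbers $t^{(N)}_j$ are at most $-\log(V(2)-V(1))$ for all $N\ge2$. Along a subsequence, each of them converges to a limit $t_j\ge0$, and these limits are nonincreasing in $j$.

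By dominated convergence in (2.9), the sum in (2.2) equals $b-a$ for every $n$. If $t_n=0$ for some $n$, the sums with indices $n$ and $n+1$ would be $b-v_n$ and $b-v_{n+1}$, which are different. Hence all $t_n$ are positive. $\square$

**Remark 2.9.** The test (2.1) does not reduce to conditions on pairs of values. Take $a=0$, $b=1$, $\lambda_i=i$ and $(v_1,v_2,v_3)=(1/2,3/4,4/5)$. For large $T$, any two of these values are attainable together. For all three, (2.1) gives $e^{t_3}\approx1.71$, $e^{t_2}\approx2.88$ and $e^{t_1}\approx2.06$. Since $t_1<t_2$, they are not attainable for any $T$.

## 3. Application to rates of convergence

We first give the counterpart of Bernstein's theorem. Convergence can be arbitrarily slow, but the errors satisfy a second monotonicity condition, and they cannot in general be prescribed exactly.

**Theorem 3.1.** (i) *Let $h$ be a reward, let $b=v_h(\infty)$, and let $a<b$ satisfy $a\le\mathbb Eh_\tau$ for all $\tau\in\mathfrak T$. Then $\varepsilon_n=(b-v_h(n))/(b-a)$ satisfies*

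$$\varepsilon_n\downarrow0\qquad\text{and}\qquad\varepsilon_n^{1/n}\text{ is nondecreasing}.\tag{3.1}$$

(ii) *For every sequence in $(0,1)$ satisfying (3.1), there is a ramp $h$ with values in $[0,1]$ such that*

$$\varepsilon_n\le v_h(\infty)-v_h(n)\le2\varepsilon_n\qquad\text{for all }n\ge1.$$

(iii) *The factor 2 cannot be lowered, even if all rewards are allowed.*

**Proof.** (i) Let $V$ be any admissible function, and put $D=1-V$. If $\lambda<\mu$ and $V(\lambda)>V(0+)$, then Lemma 2.7 with $N=2$ gives

$$D(\mu)e^{\mu t_2}=1,\qquad D(\lambda)e^{\lambda t_2}\le1.$$

Thus $D(\lambda)^{1/\lambda}$ is nondecreasing where $V>V(0+)$. The same holds on the initial interval where $D$ is constant, and so, by continuity, on $(0,\infty)$. Now use Lemma 2.3(i).

(ii) Put $s_m=m^{-1}\log(1/\varepsilon_m)$, so that $s_m\le s_1$. The functions $(1-\varepsilon_m)\mathbf 1_{[0,s_m)}$, $m\ge1$, define an $s_1$-admissible function $V$ with

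$$1-V(n)=\inf_{m\ge1}\big\{\varepsilon_m+(1-\varepsilon_m)\varepsilon_m^{n/m}\big\}.$$

The expression in braces is at least $\max(\varepsilon_m,\varepsilon_m^{n/m})$, which by (3.1) is at least $\varepsilon_n$. For $m=n$ it is at most $2\varepsilon_n$. In particular, $V(\infty)=1$. By Lemmas 2.8 and 2.5(i), $V=v_h$ for a ramp $h$ with values in $[0,1]$.

(iii) Let $\varepsilon_n=e^{-\phi_n}$ where, for $i\ge0$,

$$\phi_n=\begin{cases}4^i,&8^i\le n\le2\cdot8^i,\\ 2^{-i-1}n,&2\cdot8^i\le n\le8^{i+1}.\end{cases}$$

This sequence satisfies (3.1). Suppose that a reward $h$ has $\varepsilon_n\le v_h(\infty)-v_h(n)\le K\varepsilon_n$ for all $n$. Take $a,b$ as in (i), and put $C=b-a$. For large $i$, apply Lemma 2.7 to $(v_h-a)/C$ at the points

$$\lambda=8^i-i2^i,\qquad\mu=8^i,\qquad2\mu.$$

Equations (2.9) give $p_2e^{\mu t_2}=1-\sqrt{p_3}$ and $p_1e^{\lambda t_2}\le1$. Therefore

$$p_2\ge(1-\sqrt{p_3})\,p_1^{\mu/\lambda}.\tag{3.2}$$

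By construction, $\varepsilon_{2\mu}=\varepsilon_\mu=e^{-i}\varepsilon_\lambda=\varepsilon_\lambda^{\mu/\lambda}$. Hence

$$p_2\le(K-1)\varepsilon_\mu/C,\qquad p_1\ge(1-Ke^{-i})\varepsilon_\lambda/C.$$

Substitute these bounds in (3.2), divide by $\varepsilon_\mu$ and let $i\to\infty$. Since $p_3\to0$ and $\mu/\lambda\to1$, we obtain $K\ge2$. $\square$

The normal form also compares two ways of restricting a randomized stopping time. Let $\mathfrak F_\delta$ be the set of adapted nondecreasing processes $F$ with $F_0=0$ and $F_\infty=1$ whose paths are Lipschitz with constant $1/\delta$. Put

$$\ell_h(\delta)=v_h(\infty)-\sup_{F\in\mathfrak F_\delta}\mathbb E\int_0^\infty h_t\,dF_t.$$

This class includes stopping on a randomly shifted grid. Indeed, suppose that a progressive set contains exactly one point $\tau_u$ of each grid $u+\delta\mathbb Z_+$, $0\le u<\delta$. Its indicator, divided by $\delta$, is the density of some $F\in\mathfrak F_\delta$, and $\mathbb E\int h\,dF=\delta^{-1}\int_0^\delta\mathbb Eh_{\tau_u}\,du$. The next theorem shows that, among all rewards with given horizon and given values, the ramp has the smallest error $\ell_h(\delta)$ for every mesh at once.

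**Theorem 3.2.** *Let $h$ be a reward with horizon $T$, and let $h^*$ be its ramp. Then, for $0<\delta\le T$,*

$$\ell_h(\delta)\ge\ell_{h^*}(\delta)=h^*_{T-}-\frac1\delta\int_{T-\delta}^Th^*_t\,dt.\tag{3.3}$$

*If $\ell_h(\delta)=O(\delta^p)$ as $\delta\to0$, for some $p>0$, then*

$$v_h(\infty)-v_h(n)=O\big((n^{-1}\log n)^p\big).$$

*For every $p>0$, this order is attained by some such reward.*

**Proof.** The equality in (3.3) holds because $h^*$ is largest on $[T-\delta,T)$. Use the notation of the proof of Lemma 2.3(ii). Given $F\in\mathfrak F_\delta$, let $\gamma$ be a progressively measurable version of $\delta F'$ on $[0,T)$, and let $\gamma=1$ afterwards. Form $k_\gamma$ from $\bar h^+$. By time change and optional sampling, $\mathbb E\int M\,dF=a$. Since $\Gamma_T\le\delta$, we get

$$\mathbb E\int_0^\infty h_t\,dF_t\le a+\mathbb E\int_0^T\bar h^+_t\,dF_t=a+\frac1\delta\int_0^\delta k_\gamma(s)\,ds.$$

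If $a=b$, then $k_\gamma=0$ almost everywhere and $v_h$ is constant, so the assertions are clear. Otherwise, (2.11) applied to $k_\gamma/(b-a)$ proves (3.3).

With $\xi$ as in (2.6), inequality (3.3) gives $(b-a)\mathbb P(\xi<t)\le2\ell_h(2t)$ for $2t\le T$. Hence, by (2.5),

$$b-v_h(n)\le(b-a)e^{-nt}+2\ell_h(2t).$$

Taking $t=pn^{-1}\log n$ gives the stated rate.

For sharpness, take the ramp with $a=0$, $b=T=1$ and $\mathbb P(\xi\le t)=t^p$ on $[0,1]$. Then $\ell_h(\delta)=\delta^p/(p+1)$. Let $s=p(2n)^{-1}\log n$, with $n$ large. Considering $t\le s$ and $t\ge s$ separately in (2.5), we find

$$1-v_h(n)\ge\min\big\{n^{-p/2},\ (1-n^{-p/4})(s/2)^p\big\}.$$

The right-hand side is of order $(n^{-1}\log n)^p$. $\square$

## 4. Application to controlled diffusion processes

We use the setting of Section 3 of [6]. Let $A$ be a separable metric space which is the union of an increasing sequence of subsets $A_n$. Let $\mathfrak A$ consist of the progressively measurable processes taking values in one of the sets $A_n$, and let $W$ be a $d'$-dimensional $(\mathcal F_t)$-Wiener process.

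**Assumption 4.1.** *The coefficients $\sigma,\beta,c,f$ are Borel functions on $A\times[0,T]\times\mathbb R^d$, and $c\ge0$. For each $n$, uniformly in $(\alpha,t)\in A_n\times[0,T]$, the functions $\sigma$ and $\beta$ are Lipschitz and of linear growth in $x$, while $c$ and $f$ are of polynomial growth. The function $g$ is continuous on $[0,T]\times\mathbb R^d$ and of polynomial growth.*

Fix $s<T$ and $x\in\mathbb R^d$. For $\alpha\in\mathfrak A$, let

$$dx_t=\sigma^{\alpha_t}(s+t,x_t)\,dW_t+\beta^{\alpha_t}(s+t,x_t)\,dt,\qquad x_0=x.$$

Put $\varphi_t=\int_0^tc^{\alpha_u}(s+u,x_u)\,du$ and

$$h^\alpha_t=\int_0^tf^{\alpha_u}(s+u,x_u)e^{-\varphi_u}\,du+g(s+t,x_t)e^{-\varphi_t},\qquad t\le T-s,$$

and keep $h^\alpha$ constant after $T-s$. By the standard moment estimates, $h^\alpha$ is a continuous reward. Define

$$w=\sup_{\alpha\in\mathfrak A}\ \sup_{\tau\in\mathfrak T}\mathbb Eh^\alpha_\tau,\qquad w^\lambda=\sup_{\alpha\in\mathfrak A}v_{h^\alpha}(\lambda).$$

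Thus $w^\lambda$ is the pay-off of the control problem obtained by randomized stopping, with the intensity bounded by $\lambda$. Theorem 3.2 of [6] states that $w^\lambda\uparrow w$.

**Theorem 4.2.** *Let Assumption 4.1 hold. Suppose that $w<\infty$ and that, for some real $a<w$, we have $\mathbb Eh^\alpha_\tau\ge a$ for all $\alpha$ and $\tau$. Then there is a random variable $\xi$ with values in $(0,\infty]$, unique in law, such that*

$$w-w^\lambda=(w-a)\inf_{0<\theta\le1}\big\{\theta+\mathbb E(1-\theta e^{\lambda\xi})^+\big\}\qquad\text{for all }\lambda>0.\tag{4.1}$$

*The function $((w-w^\lambda)/(w-a))^{1/\lambda}$ is nondecreasing. For every $\lambda_0$ with $w^{\lambda_0}>w^{0+}$, there is a ramp $h^*$, with some finite horizon, such that $w^\lambda=v_{h^*}(\lambda)$ for all $\lambda\ge\lambda_0$.*

**Proof.** By Lemma 2.3(i), the function $V(\lambda)=(w^\lambda-a)/(w-a)$ is admissible, and $V(\infty)=1$. Lemma 2.8 and (2.5) give (4.1). The monotonicity was shown for all admissible functions in the proof of Theorem 3.1(i).

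For the last assertion, note that $\mathbb P(\xi=\infty)\le V(0+)<V(\lambda_0)$. Choose a finite $L>0$ with $\mathbb P(\xi\ge L)<V(\lambda_0)$. For $t\ge L$, the number $R_\lambda G_\xi(-t)$ is an average of $R_\lambda G_\xi(-L)$ and of values of $G_\xi$ not exceeding $\mathbb P(\xi\ge L)$. Hence, for $\lambda\ge\lambda_0$, the supremum defining $V_\xi(\lambda)$ can be restricted to $t\le L$. By (2.5), $V_\xi(\lambda)=V_{\xi\wedge L}(\lambda)$, and Lemma 2.5(i) gives the ramp. $\square$

**Remark 4.3.** A lower bound $a$ exists if $f$ and $g$ are nonnegative, or if $A=A_n$ for some $n$. Under the assumptions of the theorem, randomized stopping is either exact for every intensity bound or converges at most exponentially fast. A nonconstant ramp jumps at its horizon, whereas $h^\alpha$ is continuous, and we do not claim that every law of $\xi$ occurs under Assumption 4.1.
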